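\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\def\dv{\operatorname{div}}
\def\supp{\operatorname{supp}}

\title[Failure of the Stackelberg-Nash strategy]{Failure of the Stackelberg-Nash strategy for some semilinear heat equations with dynamic boundary conditions and overlapping followers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the control, by one leader and two followers, of heat equations with dynamic boundary conditions and globally Lipschitz $C^1$ nonlinearities. Null controllability is known when the followers play a Nash quasi-equilibrium. We show that ``quasi'' cannot be removed. Suppose that both followers act and observe in a ball where the leader does not act, the diffusion is the Laplacian and the initial state vanishes. For an explicit gradient nonlinearity, in every dimension $N\ge2$, and for Baire-generic square-integrable targets, there is no Nash equilibrium for any leader and any penalty parameters. If $N\ge7$, the same holds for every bulk term $F(y,\nabla y)$, however smooth, such that $F(0,\cdot)$ is not affine. This dimension is sharp: if $N\le6$ and the nonlinearities have Lipschitz derivatives, each leader has a unique Nash equilibrium once the penalties are large.
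\end{abstract}
\maketitle

\section{Introduction}

When several agents control the same system, each with an objective of its own, one must first decide what a solution is. In the Stackelberg-Nash strategy, a leader announces a control. The followers reply with a Nash equilibrium, that is, with controls from which neither gains by departing alone. The leader, who anticipates this reply, tries to bring the state to a prescribed value. The strategy therefore needs at least one leader to which such a reply exists.

Hierarchical control of evolution equations goes back to Lions \cite{Li} and D\'iaz and Lions \cite{DL}, in the setting of approximate controllability. Exact controllability to trajectories was obtained in \cite{AFS} and extended in \cite{AFGS}. For dynamic boundary conditions, null controllability with a single control was proved in \cite{MMS}; see the survey \cite{CM}. The hierarchical problem was then solved by Boutaayamou, Maniar and Oukdach \cite{BMO}. Their Theorem~5.2 covers all globally Lipschitz $C^1$ terms $F(y,\nabla y)$ in the domain and $G(y_\Gamma,\nabla_\Gamma y_\Gamma)$ on the boundary, in every dimension $N\ge2$. However, its followers only form a \emph{quasi-equilibrium}: they satisfy the first order optimality conditions.

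The usual way to obtain a true equilibrium is to penalize the followers heavily. The closest earlier result is \cite[Proposition 1.4]{AFS}, which concerns Dirichlet conditions, bounded targets and a term $F(y)$ of class $W^{2,\infty}$. It identifies the two notions for large penalties if $N\le12$, or if $N\le14$ and the initial state is in $H^1_0$. The argument has been adapted to one-dimensional nonlinear problems, for instance in \cite{NL,Lo}. For semilinear elliptic games, first order equilibria and local Nash equilibria are compared in \cite{QW}. All these results give sufficient conditions. It is classical that a nonconvex game may have no equilibrium, but this does not tell whether large penalties, or a well chosen leader, always restore one.

In this paper we show that, under the hypotheses of \cite[Theorem 5.2]{BMO}, both remedies can fail. We assume that the followers overlap, inside their observation region, on a ball where the leader is absent, the diffusion is the Laplacian and the initial state is zero. For a term equal to $|\partial_1y|^p$ near zero, with $1<p<4/3$, we give explicit targets for which no leader and no penalties admit an equilibrium. This works in every dimension $N\ge2$, and generic targets behave in the same way. For nonlinearities with Lipschitz derivatives, in the same geometry, we determine exactly when large penalties give equilibria for all data. The critical dimension is $6$ if $F$ is nonlinear in the gradient and $10$ if it is nonlinear only in the state. The surface term $G$ plays no role in this classification.

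The main difficulty is to defeat all leaders with the same targets. We do this near $t=0$. The targets make the followers push in opposite directions, and a topological argument gives a point where their actions cancel. This point depends on the leader, but it always exists. The state is so flat there that one follower gains by creating a small ripple.

Section~\ref{s2} states the results and Section~\ref{s3} collects facts on the state equation. Section~\ref{s4} proves the existence theorem and derives necessary conditions. Section~\ref{s5} contains the local estimates and the main counterexample. Smooth nonlinearities are treated in Section~\ref{s6}.

\section{Formulation of the problem}\label{s2}

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set with smooth boundary $\Gamma$. Fix $T>0$ and write $E_T=E\times(0,T)$ for any set $E$. Let $\omega,\omega_1,\omega_2\Subset\Omega$ and $\omega_d\subset\Omega$ be nonempty and open. We consider
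\begin{equation}\label{sys}
\begin{cases}
\partial_ty-\dv(\mathcal A\nabla y)+F(y,\nabla y)=f1_\omega+v_11_{\omega_1}+v_21_{\omega_2}&\text{in }\Omega_T,\\
\partial_ty_\Gamma-\dv_\Gamma(\mathcal A_\Gamma\nabla_\Gamma y_\Gamma)+\partial^{\mathcal A}_\nu y+G(y_\Gamma,\nabla_\Gamma y_\Gamma)=0&\text{on }\Gamma_T,\\
(y(0),y_\Gamma(0))=Y_0=(y_0,y_{\Gamma,0}).
\end{cases}
\end{equation}
Here $y_\Gamma$ is the trace of $y$, $\partial_\nu^{\mathcal A}y=\mathcal A\nabla y\cdot\nu$, and $Y_0\in\mathbb L^2=L^2(\Omega)\times L^2(\Gamma)$. As in \cite{BMO}, we always assume the following.
\begin{enumerate}
\item[(i)] The matrices $\mathcal A$ and $\mathcal A_\Gamma$ are $C^1$, symmetric and uniformly elliptic on $\overline\Omega$ and on the tangent spaces of $\Gamma$, respectively.
\item[(ii)] The functions $F(s,\zeta)$ and $G(s,\zeta)$ are $C^1$ and globally Lipschitz on $\mathbb R\times\mathbb R^N$, and vanish at the origin.
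\end{enumerate}

The leader is $f\in L^2(\omega_T)$. The followers are $v_i\in\mathcal H_i=L^2((\omega_i)_T)$, with costs
\[
J_i(f;v_1,v_2)=\frac{\alpha_i}2\int_{(\omega_d)_T}|y-y_{i,d}|^2+\frac{\mu_i}2\int_{(\omega_i)_T}|v_i|^2,\qquad \alpha_i,\mu_i>0.
\]
A pair in $\mathcal H=\mathcal H_1\times\mathcal H_2$ is a \emph{Nash equilibrium} if each $v_i$ minimizes $J_i$ when the other controls are fixed. It is a \emph{quasi-equilibrium} if the G\^ateaux derivative of $J_i$ in $v_i$ vanishes for $i=1,2$. Both notions depend on the parameters only through $\kappa_i=\alpha_i/\mu_i$.

Fix a continuous weight $\rho$ on $[0,T)$ with $\inf\rho>0$. It may be constant, or blow up at $T$ as in \cite{BMO}. The targets range over the Hilbert space
\[
\mathcal T_\rho=\{(y_{1,d},y_{2,d}):\ \rho\, y_{i,d}\in L^2((\omega_d)_T),\ i=1,2\}.
\]

\begin{definition}
Given $Y_0$, a pair of targets is \emph{solvable} if a Nash equilibrium exists for at least one leader $f$ and one choice of $\kappa_1,\kappa_2>0$.
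\end{definition}

No condition on the final state is imposed here. Our negative results assume that there is an open ball $D$, which we center at the origin, such that
\begin{equation}\label{D}
D\subset\omega_1\cap\omega_2\cap\omega_d,\qquad D\cap\omega=\emptyset,\qquad \mathcal A=I\ \text{in }D.
\end{equation}
Put $P=\partial_t-\Delta$, $P^*=-\partial_t-\Delta$ and $Q_r=\{|x|<r\}\times(0,r^2)$. For $1<p<2$, let
\[
H_p(u)=|u|^p\quad\text{if }|u|\le1,\qquad H_p(u)=p|u|-p+1\quad\text{if }|u|\ge1.
\]
For $t\ge0$ and $|x|^2+t$ small and positive, define
\begin{equation}\label{Phi}
\ell=\log\log\frac1{|x|^2+t},\qquad \Phi_1=\ell^2\sin\ell,\qquad \Phi_2=-\ell .
\end{equation}
We shall check that $P^*\Phi_i\in L^2(Q_\varepsilon)$ for small $\varepsilon$. Our main result reads as follows.

\begin{theorem}\label{T1}
Assume \eqref{D}. Let $N\ge2$, $y_0=0$ in $D$, and $F(s,\zeta)=H_p(\zeta_1)$ with $1<p<4/3$.
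\begin{enumerate}
\item[(i)] A pair in $\mathcal T_\rho$ that equals $(P^*\Phi_1,P^*\Phi_2)$ in some $Q_\varepsilon$ is not solvable.
\item[(ii)] The solvable pairs form a meagre subset of $\mathcal T_\rho$.
\end{enumerate}
\end{theorem}

In high dimension, smoothness of $F$ does not help.

\begin{theorem}\label{T2}
Assume \eqref{D}, and let $y_0$ be equal to a constant $s_0$ in $D$.
\begin{enumerate}
\item[(i)] If $N\ge7$ and $F(s_0,\cdot)$ is not affine, the solvable pairs form a meagre subset of $\mathcal T_\rho$.
\item[(ii)] Let $N\ge11$ and $F(s,\zeta)=F_0(s)+b\cdot\zeta$, with $b\in\mathbb R^N$ and $F_0$ not linear. For each $\lambda>0$, the pairs that are solvable with $\kappa_1=\lambda\kappa_2$ form a meagre subset of $\mathcal T_\rho$.
\end{enumerate}
\end{theorem}

The next theorem, which does not need \eqref{D}, shows that both dimensions are sharp.

\begin{theorem}\label{T3}
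Assume that $DF$ and $DG$ are globally Lipschitz and that
\begin{equation}\label{good}
N\le6,\quad\text{or}\quad N\le10\text{ and }F=F_0(s)+b\cdot\zeta,\quad\text{or}\quad F\text{ is linear}.
\end{equation}
There is $C_*>0$, independent of $Y_0$, $f$ and the targets, with the following property. If
\begin{equation}\label{large}
\mu_i\ge C_*\alpha_i\mathcal N\ \ (i=1,2),\qquad \mathcal N=1+\|Y_0\|_{\mathbb L^2}+\|f\|_{L^2}+\|y_{1,d}\|_{L^2}+\|y_{2,d}\|_{L^2},
\end{equation}
then there is exactly one quasi-equilibrium, and it is a Nash equilibrium.
\end{theorem}

\begin{corollary}\label{cor}
Assume \eqref{D}, fix $\alpha_1,\alpha_2$, and let $DF$ and $DG$ be globally Lipschitz. Then \eqref{good} holds if and only if, for every $Y_0$, every pair in $\mathcal T_\rho$ and every $f$, a Nash equilibrium exists for all large $\mu_1,\mu_2$.
\end{corollary}

\begin{remark}
(a) Condition \eqref{D} is compatible with the assumption $\omega\cap\omega_d\neq\emptyset$ of \cite{BMO}. The targets $1_{Q_\varepsilon}P^*\Phi_i$ are arbitrarily small in $\mathcal T_\rho$ and vanish for $t>\varepsilon^2$. Hence \cite[Theorem 5.2]{BMO} becomes false, in every dimension $N\ge2$, if ``quasi-equilibrium'' is replaced by ``equilibrium''. On the positive side, Theorem~\ref{T3} applies to any null control that satisfies \eqref{large}.

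(b) The followers must disagree. If $y_{1,d}=y_{2,d}=y_d$, then $\|y-y_d\|^2+\sum_i\kappa_i^{-1}\|v_i\|^2$ has a minimizer by Lemma~\ref{weak}, and it is a Nash equilibrium. See \cite{Ra} for such reductions in the linear case.

(c) Theorem~\ref{T2}(ii) does not conflict with \cite{AFS}, where the targets are bounded.
\end{remark}

\section{Preliminaries}\label{s3}

Set $n=N+2$. Let $\mathbb H^1$ be the space of pairs $(y,y|_\Gamma)\in H^1(\Omega)\times H^1(\Gamma)$. By the standard energy method, \eqref{sys} has a unique weak solution $Y=(y,y_\Gamma)$ in $C([0,T];\mathbb L^2)\cap L^2(0,T;\mathbb H^1)$. Its norm in this space is at most $C(\|Y_0\|+\|f\|+\|v_1\|+\|v_2\|)$.

We use the parabolic Sobolev embeddings \cite[Lemma II.3.3]{LSU}. For $1<q,m<\infty$, the norm of $w$ in $W^{2,1}_q(\Omega_T)$ controls
\begin{equation}\label{emb}
\|w\|_{L^m}\ \text{ if }\ \frac1m\ge\frac1q-\frac2n,\qquad \|\nabla w\|_{L^m}\ \text{ if }\ \frac1m\ge\frac1q-\frac1n .
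\end{equation}
Let $\mathbb E_q$ be the space of pairs $W=(w,w_\Gamma)\in W^{2,1}_q(\Omega_T)\times W_q^{2,1}(\Gamma_T)$ with $w_\Gamma=w|_\Gamma$ and $W(0)=0$. Consider the linear system
\begin{equation}\label{lin}
\begin{cases}
\partial_tw-\dv(\mathcal A\nabla w)+B\cdot\nabla w+aw=g&\text{in }\Omega_T,\\
\partial_tw_\Gamma-\dv_\Gamma(\mathcal A_\Gamma\nabla_\Gamma w_\Gamma)+\partial_\nu^{\mathcal A}w+B_\Gamma\cdot\nabla_\Gamma w_\Gamma+a_\Gamma w_\Gamma=g_\Gamma&\text{on }\Gamma_T.
\end{cases}
\end{equation}
A general $L^q$ theory for such systems is developed in \cite{DPZ}. We need only a simple version.

\begin{proposition}\label{Lq}
Let $1<q<\infty$, and let $a,B,a_\Gamma,B_\Gamma$ be measurable and bounded by $\Lambda$. For $(g,g_\Gamma)\in L^q(\Omega_T)\times L^q(\Gamma_T)$, system \eqref{lin} has a unique solution in $\mathbb E_q$, and
\[
\|W\|_{\mathbb E_q}\le C(\|g\|_{L^q}+\|g_\Gamma\|_{L^q}).
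\]
The constant depends on these four coefficients only through $\Lambda$.
\end{proposition}

\begin{proof}
First drop $\partial_\nu^{\mathcal A}w$ and the lower order terms. Solve the equation on $\Gamma$. Extend $w_\Gamma$ to $\Omega$, constantly along normals and with a cutoff, and solve a homogeneous Dirichlet problem for the difference. Maximal $L^q$ regularity for these two scalar problems \cite[Chapter 6]{PS} gives the result in this case, uniformly on the intervals $(0,t)$ with $t\le T$.

By the trace and interpolation inequalities, the $L^q$ norm over $(0,t)$ of the dropped terms is at most $\epsilon\|W\|_{\mathbb E_q(0,t)}+C_\epsilon\|W\|_{L^q(0,t;L^q)}$. Also $\|W(t)\|_{L^q}\le C\|W\|_{\mathbb E_q(0,t)}$. Gronwall's lemma gives the a priori estimate, and the method of continuity gives existence.
\end{proof}

By the mean value formula, the difference of two solutions of \eqref{sys} with the same $Y_0$ solves \eqref{lin}. The coefficients are bounded by the Lipschitz constants of $F$ and $G$, the source $g$ is the difference of the right-hand sides, and $g_\Gamma=0$.

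\begin{lemma}\label{weak}
If the three controls converge weakly in $L^2$, the states converge strongly in $L^2(0,T;\mathbb H^1)$.
\end{lemma}

\begin{proof}
Let $Y^k$ be the states and $Y$ the state of the limit controls. Then $Y^k-Y$ is bounded in $\mathbb E_2$, hence precompact in $L^2(0,T;\mathbb H^1)$. Every limit point of $(Y^k)$ solves \eqref{sys} with the limit controls, so it equals $Y$.
\end{proof}

\section{Existence, uniqueness and necessary conditions for Nash equilibria}\label{s4}

Fix $f$ and $Y_0$. For $v\in\mathcal H$, let $S(v)$ be the restriction of $y$ to $(\omega_d)_T$. By Proposition~\ref{Lq} and dominated convergence, $S$ is G\^ateaux differentiable into $L^2$, and $\|S'(v)\|\le C$. The derivative $S'(v)h$ is the restriction of $w^0$, where $W^0$ solves \eqref{lin} with
\[
(a,B)=DF(y,\nabla y),\qquad (a_\Gamma,B_\Gamma)=DG(y_\Gamma,\nabla_\Gamma y_\Gamma)
\]
and source $(h_11_{\omega_1}+h_21_{\omega_2},0)$. The quasi-equilibria are the fixed points of the map $\Theta$ given by
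\begin{equation}\label{fix}
\Theta(v)_i=-\kappa_i\,\partial_iS(v)^*\big(S(v)-y_{i,d}\big),\qquad i=1,2.
\end{equation}
If $v$ is such a point and only the $i$-th component of $h$ is nonzero, then
\begin{equation}\label{incr}
\begin{aligned}
\frac{J_i(f;v+h)-J_i(f;v)}{\mu_i}={}&\frac12\|h\|^2+\frac{\kappa_i}2\|S(v+h)-S(v)\|^2\\
&+\kappa_i\big\langle S(v)-y_{i,d},\,S(v+h)-S(v)-S'(v)h\big\rangle .
\end{aligned}
\end{equation}
As in \cite{AFS}, we use Sobolev embeddings to let the penalty absorb the last term.

\begin{proof}[Proof of Theorem~\ref{T3}]
We claim that, uniformly in the data,
\begin{equation}\label{quad}
\|S(v+h)-S(v)-S'(v)h\|_{L^2}\le C\|h\|^2\qquad\text{for all }v,h\in\mathcal H.
\end{equation}
Let $W$ be the difference of the states of $v+h$ and $v$, so that $\|W\|_{\mathbb E_2}\le C\|h\|$. Then $W-W^0$ solves the linearized system with sources satisfying
\[
|g|\le C(|w|+|\nabla w|)^2,\qquad |g_\Gamma|\le C(|w_\Gamma|+|\nabla_\Gamma w_\Gamma|)^2 .
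\]

Let $\chi(x)$ be a cutoff equal to $1$ near $\Gamma$ and to $0$ on $\omega_1\cup\omega_2$. The pair $(\chi w,w_\Gamma)$ solves \eqref{lin} with no boundary source and with a bulk source bounded by $C(|w|+|\nabla w|)1_{\supp\chi}$. We apply Proposition~\ref{Lq} and \eqref{emb} to finitely many such cutoffs, each supported where the previous one equals $1$. Each step lowers $1/q$ by up to $1/n$, and we reach $\|w_\Gamma\|_{W_4^{2,1}}\le C\|h\|$. Thus $\|g_\Gamma\|_{L^2}\le C\|h\|^2$ in every dimension.

For the bulk source we use \eqref{emb} in each case of \eqref{good}.
\begin{itemize}
\item If $n\le8$, then $w$ and $\nabla w$ are controlled in $L^{8/3}$. We take $q=4/3$.
\item In the second case $|g|\le C|w|^2$, and $w$ is controlled in $L^3$ since $n\le12$. We take $q=3/2$.
\item If $F$ is linear, then $g=0$. We take $q=2$.
\end{itemize}
Each time $\|g\|_{L^q}\le C\|h\|^2$ and $W^{2,1}_q\subset L^2$. Proposition~\ref{Lq} gives \eqref{quad}.

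Apply \eqref{quad} to $(v,h+k)$, $(v,h)$ and $(v+h,k)$ with $\|k\|=\|h\|$. This gives $\|S'(v+h)-S'(v)\|\le6C\|h\|$. Put $\kappa=\max\kappa_i$. Since $\|S(v)-y_{i,d}\|\le C(\mathcal N+\|v\|)$, we have $\|\Theta(v)\|\le C\kappa(\mathcal N+\|v\|)$. Moreover, $\Theta$ has Lipschitz constant at most $C\kappa\mathcal N$ on the closed unit ball.

If $\kappa\mathcal N$ is small, this ball contains all fixed points, and $\Theta$ is a contraction of the ball into itself. So there is exactly one quasi-equilibrium. By \eqref{quad}, the right-hand side of \eqref{incr} is at least $(\frac12-C\kappa\mathcal N)\|h\|^2\ge0$ for every $h$.
\end{proof}

No H\"older condition can replace the Lipschitz condition on $DF$, or on $DG$, in Theorem~\ref{T3}. For one fixed leader this is easy to see.

\begin{proposition}\label{holder}
Let $1<p<2$, and let $(F,G)$ be $(H_p(s),0)$ or $(0,H_p(s))$. Let $\omega_1=\omega_2$, $Y_0=0$, $f=0$ and $y_{1,d}=-y_{2,d}=d$, where $d\in C_c^\infty((\omega_d)_T)$ is nonnegative and nonzero. For all sufficiently small $\kappa_1=\kappa_2$, there is no Nash equilibrium.
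\end{proposition}

\begin{proof}
Let $v$ be an equilibrium. Adding the two components of $v=\Theta(v)$ gives $\|v_1+v_2\|\le C\kappa_1\|v_1+v_2\|$. Hence $v_1+v_2=0$ and $Y=0$.

Consider \eqref{lin} without lower order terms. Let $W^0$ be its solution with source $(1_{\omega_2},0)$. Let $W^1$ be its solution with source $(|w^0|^p,0)$ or $(0,|w_\Gamma^0|^p)$, according to the case. Testing with negative parts shows that both are nonnegative. The strong maximum principle gives $w^0>0$ in $\Omega_T$. If $w^1$ vanished at an interior point at time $t_0>0$, then $W^1$ and its source would vanish for $t<t_0$. We would get $w^0_\Gamma=0$ and $\partial_\nu^{\mathcal A}w^0=0$ for $t<t_0$, contrary to Hopf's lemma. So $w^1>0$.

Replace $v_2$ by $v_2+\epsilon$. By Proposition~\ref{Lq} with $q$ large, the new state is $O(\epsilon)$ in $L^\infty$. Two further applications show that it is $\epsilon W^0+O(\epsilon^p)$, and then $\epsilon W^0-\epsilon^pW^1+o(\epsilon^p)$. So \eqref{incr} with $i=2$ equals $-\kappa_2\epsilon^p\int d\,w^1+o(\epsilon^p)$, which is negative for small $\epsilon>0$.
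\end{proof}

To handle all leaders, we use necessary conditions in which $f$ does not appear.

\begin{proposition}\label{nec}
Assume \eqref{D}. Let $(v_1,v_2)$ be a Nash equilibrium with state $y$, and put $(a,B)=DF(y,\nabla y)$. Then, in the sense of distributions in $D_T$,
\begin{equation}\label{opt}
Py+F(y,\nabla y)=v_1+v_2,\qquad P^*v_i=\kappa_i(y_{i,d}-y)-av_i+\dv(Bv_i).
\end{equation}
Moreover, for $w\in C_c^\infty(D_T)$ and $i=1,2$,
\begin{equation}\label{second}
-\int v_iR[w]\le C(1+\kappa_i)\int\big(|Pw|^2+|\nabla w|^2+|w|^2\big),
\end{equation}
where $C$ depends only on $F$ and
\[
R[w]=F(y+w,\nabla y+\nabla w)-F(y,\nabla y)-aw-B\cdot\nabla w.
\]
\end{proposition}

\begin{proof}
The function $h=Pw+aw+B\cdot\nabla w+R[w]$ is bounded and supported in $D_T$. If follower $i$ plays $v_i+h$, the state becomes exactly $(y+w,y_\Gamma)$. Therefore
\[
0\le\int\Big(\kappa_i(y-y_{i,d})w+v_i(Pw+aw+B\cdot\nabla w)\Big)+\int\Big(v_iR[w]+\frac{\kappa_i}2w^2+\frac12h^2\Big).
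\]
Replace $w$ by $\pm\epsilon w$. Since $R[\pm\epsilon w]/\epsilon\to0$ boundedly almost everywhere, the first integral is zero. This gives \eqref{opt}. The second integral is then nonnegative, which gives \eqref{second}.
\end{proof}

For an integer $M\ge1$, let $E_M\subset\mathcal T_\rho$ be the set of targets that admit a Nash equilibrium for some $f,\kappa_1,\kappa_2$ with
\[
\|f\|+\|v_1\|+\|v_2\|\le M,\qquad \kappa_1,\kappa_2\in[1/M,M].
\]
The set of solvable pairs is $\bigcup_ME_M$. We define $E_{M,\lambda,\eta}$ by adding the constraint $|\kappa_1-\lambda\kappa_2|\le\eta$.

\begin{lemma}\label{closed}
The sets $E_M$ and $E_{M,\lambda,\eta}$ are closed in $\mathcal T_\rho$.
\end{lemma}

\begin{proof}
Take a convergent sequence in one of these sets. Along a subsequence, the associated $\kappa_i^k$ converge and the controls $f^k,v_1^k,v_2^k$ converge weakly. The limits satisfy the same constraints. Fix $u\in\mathcal H_1$ and divide the inequality $J_1^k(f^k;v_1^k,v_2^k)\le J_1^k(f^k;u,v_2^k)$ by $\mu_1^k$. It passes to the limit by Lemma~\ref{weak} and the weak lower semicontinuity of the norm. The second follower is treated in the same way.
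\end{proof}

\section{Local estimates and nonexistence}\label{s5}

\subsection{Local estimates}
Write $z=(x,t)$ and $|z|=(|x|^2+|t|)^{1/2}$. The set $\{|z|<r\}$ has measure $cr^n$. The next lemma gathers classical heat potential estimates in a form suited to the forward-backward system \eqref{opt}.

\begin{lemma}\label{loc}
Let $u$ be continuous in time with values in $L^2$, and let $e$ be scalar or vector valued. Assume that $X=|u|+|\nabla u|+|e|$ and $g=(g_0,g_1,g_2)$ belong to $L^2(Q_\tau)$, and that
\[
Pu=g_0,\qquad P^*e=g_1+\dv g_2\quad\text{in }Q_\tau,\qquad u(\cdot,0)=0.
\]
\begin{enumerate}
\item[(i)] If $|g|\le\Lambda X+\psi$, $2\le q<n$ and $1/q^*=1/q-1/n$, then
\[
\|X\|_{L^{q^*}(Q_{\tau/2})}\le C(N,\tau,q,\Lambda)\big(\|X\|_{L^2(Q_\tau)}+\|\psi\|_{L^q(Q_\tau)}\big).
\]
\item[(ii)] Let $n<m<\infty$ and $\gamma=1-n/m$. Then
\[
|u|+|\nabla u|\le C(N,\tau,m)\,t^{\gamma/2}\big\||u|+|\nabla u|+|g_0|\big\|_{L^m(Q_\tau)}\quad\text{in }Q_{\tau/2}.
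\]
If $e,g_1,g_2\in L^m(Q_\tau)$, then $|e(z)-e(z')|\le C|z-z'|^\gamma$ on $\overline{Q_{\tau/2}}$.
\item[(iii)] Let $X$ and $g$ be bounded. If $g_0=O(|z|^k)$ with $k\ge0$, then $\nabla u=O(|z|^{k+1})$. If $g_2=O(|z|^\gamma)$ with $0<\gamma<1$, then $e(z)=e(0)+c\cdot x+O(|z|^{1+\gamma})$ for some constant $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth cutoff that equals $1$ on a smaller cylinder $Q_{\tau'}$ and vanishes near the top and the lateral boundary of $Q_\tau$. Then $\chi u$ and $\chi e$ solve the same equations in $\mathbb R^N\times(0,\infty)$, with sources
\begin{gather*}
\tilde g_0=\chi g_0+uP\chi-2\nabla\chi\cdot\nabla u,\\
\tilde g_1=\chi g_1-\nabla\chi\cdot g_2-eP\chi,\qquad \tilde g_2=\chi g_2-2e\nabla\chi .
\end{gather*}
Let $K$ be the heat kernel, extended by zero for $t\le0$, and let $\check K(x,t)=K(x,-t)$. The function $\chi u$ vanishes at $t=0$, and $\chi e$ vanishes for large $t$. Hence
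\begin{equation}\label{duh}
\chi u=K*\tilde g_0,\qquad \chi e=\check K*\tilde g_1+\nabla\check K*\tilde g_2\qquad\text{for }t>0.
\end{equation}
The kernel is smooth away from $z=0$, and
\begin{equation}\label{ker}
|\nabla^j\partial_t^lK(z)|\le C_{j,l}|z|^{2-n-j-2l}.
\end{equation}

(i) By \eqref{duh} and \eqref{ker}, we have $X\le C|z|^{1-n}*\big((X+\psi)1_{Q_\tau}\big)$ in $Q_{\tau'}$. The kernel $|z|^{1-n}$ lies in weak $L^{n/(n-1)}$. By the weak Young inequality, convolution with it maps $L^m$ to $L^{m^*}$ for $1<m<n$. Start from $m=2$ and repeat on shrinking cylinders, replacing $m$ by $\min(m^*,q)$. Finitely many steps reach $q$, and one more reaches $q^*$.

(ii) Let $m'$ be the conjugate exponent. The norms of $K$ and $\nabla K$ in $L^{m'}(\mathbb R^N\times(0,t))$ are $O(t^{\gamma/2})$. Next, consider the difference of two translates of $K$, or of $\nabla K$, by points at distance $\delta$. Split the integral at distance $4\delta$ from one of these points and use \eqref{ker}. This shows that the $L^{m'}$ norm of the difference on a bounded set is $O(\delta^\gamma)$. Both claims now follow from \eqref{duh} and H\"older's inequality.

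(iii) The sources $\tilde g_j$ satisfy the same assumptions as the $g_j$. The first claim follows from
\[
|\nabla u(z)|\le C\int_0^t\!\int_{\mathbb R^N}|\nabla K(\xi,s)|(|z|+|\xi|)^k\,d\xi\,ds\le C|z|^{k+1}.
\]
For the second, put $K_1=\check K$, $K_2=\nabla\check K$ and $c=\sum_{j=1}^2\int\nabla K_j(-z')\tilde g_j(z')\,dz'$. These integrals converge absolutely by \eqref{ker}. For small $z$,
\[
e(z)-e(0)-c\cdot x=\sum_{j=1}^2\int\big[K_j(z-z')-K_j(-z')-x\cdot\nabla K_j(-z')\big]\tilde g_j(z')\,dz'.
\]
On $\{|z'|\le4|z|\}$, each of the three terms contributes $O(|z|^{1+\gamma})$. On the rest of the support, Taylor's formula bounds the integrand by $C|z|^2|z'|^{\gamma-1-n}$. Its integral there is also $O(|z|^{1+\gamma})$.
\end{proof}

\subsection{Balance points and nonexistence}
Differentiating \eqref{Phi} gives, near $z=0$,
\[
|P^*\Phi_i|\le \frac{C\ell^2}{|z|^2\log(1/|z|)}.
\]
Since $n\ge4$, the integral $\int_0(\log\log\frac1r)^4(\log\frac1r)^{-2}r^{n-5}\,dr$ converges. Thus $P^*\Phi_i\in L^2(Q_\varepsilon)$. Also $\Phi_i\in L^q(Q_\varepsilon)$ for every $q<\infty$.

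\begin{proof}[Proof of Theorem~\ref{T1}]
(i) Suppose that $(v_1,v_2)$ is a Nash equilibrium for some $f,\kappa_1,\kappa_2$, and put $V=v_1+v_2$. We may assume $Q_\varepsilon\subset D_T$. Since $p<4/3$, we can fix $\gamma\in(0,1)$ and $\beta$ such that
\begin{equation}\label{beta}
\frac2{2-p}<\beta<2+\gamma .
\end{equation}

\emph{Step 1: the singular part of the controls.} Put $e_i=v_i-\kappa_i\Phi_i$. By \eqref{opt},
\[
Py=V-H_p(\partial_1y),\qquad P^*e_i=-\kappa_iy+\partial_1\big(H_p'(\partial_1y)v_i\big)\qquad\text{in }Q_\varepsilon .
\]
Apply Lemma~\ref{loc}(i) with $u=y$, $e=(e_1,e_2)$ and $\psi=C(|\Phi_1|+|\Phi_2|)$. As $q<n$ is arbitrary, $y$, $\nabla y$ and $e_i$ belong to $L^m(Q_{\varepsilon/2})$ for all $m<\infty$. By Lemma~\ref{loc}(ii), the $e_i$ are bounded and $\gamma$-H\"older on $\overline{Q_{\varepsilon/4}}$, and on this set
\begin{equation}\label{rough}
|y|+|\nabla y|\le Ct^{\gamma/2}.
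\end{equation}

\emph{Step 2: a balance point.} At $t=0$, the functions $V$ and $v_2$ are continuous for small $x\ne0$. As $x\to0$,
\[
V(x,0)=\kappa_1\ell^2\sin\ell-\kappa_2\ell+O(1),\qquad v_2(x,0)=-\kappa_2\ell+O(1).
\]
Consider the shell $\Sigma=\{x:\ 2k\pi\le\ell(x,0)\le(2k+1)\pi\}$ for a large integer $k$. Then $v_2(\cdot,0)<0$ on $\Sigma$ and $V(\cdot,0)<0$ on $\partial\Sigma$. On the sphere $\ell=2k\pi+\pi/2$, we have $V(\cdot,0)>0$.

The set $\{x\in\Sigma:\ V(x,0)\ge0\}$ is therefore a nonempty compact subset of the interior of $\Sigma$. Let $x^*$ maximize the coordinate $x_2$ on this set. Near $x^*$, we have $V(x,0)<0$ whenever $x_2>x_2^*$. By continuity,
\begin{equation}\label{bal}
V(x^*,0)=0,\qquad V(x^*+s\mathbf e_1,0)\le0\ \text{ for small }|s|,\qquad v_2(x^*,0)<0,
\end{equation}
where $\mathbf e_1$ is the first basis vector.

\emph{Step 3: flatness of the state.} Move the origin to $x^*$. The $\Phi_i$ are smooth up to $t=0$ near this point. So, in a small cylinder $Q_\tau$, the targets are bounded and the $v_i$ are $\gamma$-H\"older. In particular $V=O(|z|^\gamma)$. Adding the two backward equations in \eqref{opt}, we get
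\[
P^*V=\sum_{i=1}^2\kappa_i(y_{i,d}-y)+\partial_1\big(H_p'(\partial_1y)V\big).
\]
Lemma~\ref{loc}(iii) gives $V=c\cdot x+O(|z|^{1+\gamma})$, and \eqref{bal} forces $c_1=0$.

The function $u=y-t\,c\cdot x$ vanishes at $t=0$ and satisfies
\[
\partial_1u=\partial_1y,\qquad |Pu|=|V-c\cdot x-H_p(\partial_1y)|\le C|z|^{1+\gamma}+C|\partial_1y| .
\]
By \eqref{rough}, Lemma~\ref{loc}(iii) applies with $k=\gamma$, so $\partial_1y=O(|z|^{1+\gamma})$. It then applies with $k=1+\gamma$, and we obtain
\begin{equation}\label{flat}
\partial_1y=O(|z|^{2+\gamma}).
\end{equation}

\emph{Step 4: a profitable deviation.} Fix a nonzero $\phi\in C_c^\infty(Q_1)$ and set $w=r^{\beta+1}\phi(x/r,t/r^2)$. By \eqref{beta} and \eqref{flat}, $\partial_1y=o(r^\beta)$ uniformly in $Q_r$ as $r\to0$. Since $H_p$ is homogeneous near zero,
\[
R[w]=r^{\beta p}\big(|(\partial_1\phi)(x/r,t/r^2)|^p+o(1)\big)\quad\text{uniformly in }Q_r.
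\]
As $v_2$ is continuous and negative at the origin,
\[
-\int v_2R[w]=r^{n+\beta p}\Big(|v_2(0)|\int|\partial_1\phi|^p+o(1)\Big).
\]
The right-hand side of \eqref{second} is $O(r^{n+2\beta-2})$. By \eqref{beta}, $\beta p<2\beta-2$. Hence \eqref{second} fails for small $r$, and (i) is proved.

(ii) Replace any given pair by $(P^*\Phi_1,P^*\Phi_2)$ in $Q_\varepsilon$. The change tends to zero in $\mathcal T_\rho$ as $\varepsilon\to0$. By (i), each $E_M$ therefore has empty interior. It is closed by Lemma~\ref{closed}, so $\bigcup_ME_M$ is meagre.
\end{proof}

\section{The case of smooth nonlinearities}\label{s6}

When $F$ is smooth, flatness of the state is not enough. We use concentrated targets that make each control very large while the state stays almost constant. The argument only needs $F\in C^1$.

\begin{proof}[Proof of Theorem~\ref{T2}]
Fix $M$, and fix $\tau\in(0,1)$ with $Q_\tau\subset D\times(0,T/2)$. For a function $\phi$ supported in $Q_1$, write $\phi_r(x,t)=\phi(x/r,t/r^2)$.

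(i) \emph{Step 1: a test function.} Put
\[
R_0(\zeta)=F(s_0,\zeta)-F(s_0,0)-\nabla_\zeta F(s_0,0)\cdot\zeta.
\]
We claim that $I:=\int R_0(\nabla\phi)\ne0$ for some $\phi\in C_c^\infty(Q_1)$. Otherwise, differentiating in $\phi$ gives $\dv[(\nabla R_0)(\nabla\phi)]=0$ in distributions for every such $\phi$. Choose $\phi=\frac12(\xi\cdot x+s)^2$ near $(0,\frac12)$, with $|\xi|=1$ and $s\in\mathbb R$. It follows that $s\mapsto\xi\cdot\nabla R_0(s\xi)$ is locally constant, hence zero. Then $R_0=0$, which is excluded.

Fix such a $\phi$. Fix also $U\in C_c^\infty(Q_1)$ with $U=t$ near $\supp\phi$.

\emph{Step 2: the targets.} We shall find $\eta\in(0,1]$ such that $E_{M,\lambda,\eta}$ has empty interior for every $\lambda\in[M^{-2},M^2]$. Finitely many of these closed sets cover $E_M$, so this will prove (i).

Bounded pairs are dense in $\mathcal T_\rho$. Let $(\bar y_1,\bar y_2)$ be one of them. For $L>0$ and $r<\tau/4$, set
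\begin{equation}\label{targets}
\Phi=L\,P(U_r),\qquad y_{1,d}=\bar y_1+P^*\Phi,\qquad y_{2,d}=\bar y_2-\lambda P^*\Phi .
\end{equation}
On $\supp\phi_r$ we have $\Phi=Lr^{-2}$ and $\nabla U_r=0$. Since $n\ge9$, the norm $\|P^*\Phi\|_{L^2}=O(r^{n/2-4})$ tends to zero. It is enough to choose $L$ and $\eta$, independently of $\lambda$ and $\bar y_i$, so that the pair \eqref{targets} lies outside $E_{M,\lambda,\eta}$ for small $r$.

Suppose that it lies in this set, and take an associated equilibrium. Below, $C$ is independent of $r,L,\eta,\lambda$ and $\bar y_i$. The constant $\bar C$ may depend on $L$ and $\bar y_i$, but not on $r$. Neither depends on the equilibrium.

\emph{Step 3: estimates.} Put $c_1=\kappa_1$, $c_2=-\lambda\kappa_2$ and $\theta=c_1+c_2$. Then $M^{-3}\le|c_i|\le M^3$ and $|\theta|\le\eta$. Define
\[
e_i=v_i-c_i\Phi,\qquad e=e_1+e_2,\qquad u=y-s_0-\theta LU_r .
\]
We have $u(\cdot,0)=0$ in $D$ and, by \eqref{opt},
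\begin{equation}\label{err}
Pu=e-F(y,\nabla y),\qquad P^*e_i=\kappa_i(\bar y_i-y)-av_i+\dv(Bv_i).
\end{equation}
Add the two backward equations and use $v_1+v_2=e+\theta\Phi$. Lemma~\ref{loc}(i) then applies to $(u,e)$ with $\Lambda=C$ and
\[
\psi=\bar C+C\eta Lr^{-2}1_{Q_r}.
\]
The energy estimate and the definition of $E_M$ give $\|X\|_{L^2(Q_\tau)}\le\bar C$. With $q=2n/3$ and $q^*=2n$, we find
\[
\|X\|_{L^{2n}(Q_{\tau/2})}\le\bar C+C\eta Lr^{-1/2}.
\]
The same bound holds for $Pu$, because $|Pu|\le CX+\bar C+C\eta Lr^{-1}1_{Q_r}$. Lemma~\ref{loc}(ii) with $m=2n$ gives $|u|+|\nabla u|\le\bar Cr^{1/2}+C\eta L$ in $Q_r$. Consequently
\begin{equation}\label{near}
|y-s_0|+|\nabla y|\le\bar Cr^{1/2}+C\eta L\qquad\text{on }\supp\phi_r .
\end{equation}

Now apply Lemma~\ref{loc}(i) in $Q_{\tau/2}$ to the pair $(0,e_i)$, with the same $q$ and $\psi=\bar C(1+|y|+r^{-2}1_{Q_r})$. This gives $\|e_i\|_{L^{2n}(Q_{\tau/4})}\le\bar Cr^{-1/2}$. By H\"older's inequality,
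\begin{equation}\label{ei}
\int_{Q_r}|e_i|\le\bar Cr^{n-1}.
\end{equation}

\emph{Step 4: a profitable deviation.} Take $w=r\phi_r$, so that $|R[w]|\le C$. By continuity of $F$ and $DF$, there is $\delta>0$, depending only on $F,s_0,\phi$, with the following property. If $r\le\delta$ and $|y-s_0|+|\nabla y|\le\delta$ on $\supp\phi_r$, then
\begin{equation}\label{I}
\Big|r^{-n}\int R[w]-I\Big|\le\frac{|I|}2.
\end{equation}
The numbers $c_1$ and $c_2$ have opposite signs, so $c_iI<0$ for one index $i$. For this index, \eqref{ei} and \eqref{I} give
\[
-\int v_iR[w]\ge\frac{L|I|}{2M^3}\,r^{n-2}-\bar Cr^{n-1}.
\]
By \eqref{second}, the left-hand side is at most $C_1r^{n-2}$, where $C_1$ depends only on $M,F,\phi$.

Choose $L=4M^3C_1/|I|$. Then choose $\eta$ so that $C\eta L\le\delta/2$ in \eqref{near}. For small $r$, \eqref{I} holds and the two bounds contradict each other. This proves (i).

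(ii) We take $M$ so large that $\lambda\in[M^{-2},M^2]$, and show that $E_{M,\lambda,0}$ has empty interior. Put
\[
R_0(s)=F_0(s_0+s)-F_0(s_0)-F_0'(s_0)s.
\]
There is $\phi\in C_c^\infty(Q_1)$ with $I:=\int R_0(\phi)\neq0$. Indeed, otherwise differentiation gives $R_0'(\phi)=0$ for all $\phi$, and $F_0$ is linear.

Choose $U$ as before, and use \eqref{targets} with $\Phi=Lr^{-2}P(U_r)$. Since $n\ge13$, we still have $\|P^*\Phi\|_{L^2}=O(r^{n/2-6})\to0$. Now $\theta=0$, so $u=y-s_0$ and $e=v_1+v_2$. The equations \eqref{err} are unchanged.

The first part of Step 3 holds with $\psi=\bar C$, and gives $|y-s_0|\le\bar Cr^{1/2}$ in $Q_r$. The second part holds with $r^{-4}$ in place of $r^{-2}$, and gives $\int_{Q_r}|e_i|\le\bar Cr^{n-3}$.

Take $w=\phi_r$. Then $R[w]=F_0(y+w)-F_0(y)-F_0'(y)w$ is bounded, and \eqref{I} holds for small $r$. For the index with $c_iI<0$, inequality \eqref{second} yields
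\[
\frac{L|I|}{2M^3}\,r^{n-4}-\bar Cr^{n-3}\le C_1r^{n-4}.
\]
This is false for $L=4M^3C_1/|I|$ and small $r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Theorem~\ref{T3} gives one implication. Suppose that \eqref{good} fails, so that $N\ge7$. If some $F(s_0,\cdot)$ is not affine, Theorem~\ref{T2}(i) applies with $Y_0=(s_0,s_0)$. Otherwise $F=F_0(s)+b(s)\cdot\zeta$, and the global Lipschitz condition forces $b$ to be constant. Then $N\ge11$ and $F_0$ is not linear, so Theorem~\ref{T2}(ii) applies with $Y_0=0$. In both cases, Baire's theorem gives targets for which no leader has an equilibrium when $\kappa_1=\kappa_2$, however large the $\mu_i$ are.
\end{proof}

\section{Conclusion}

The quasi-equilibria in the semilinear theorem of \cite{BMO} cannot be replaced by Nash equilibria. Under the overlap condition \eqref{D}, with an initial state vanishing on $D$, an explicit $C^1$ gradient term leaves generic targets without equilibrium for all leaders and all penalties, in every dimension $N\ge2$. Under the same geometric condition, and for nonlinearities with Lipschitz derivatives, large penalties give equilibria for all data exactly in the cases \eqref{good}. We do not know whether the exponent $4/3$ in Theorem~\ref{T1} is optimal in low dimension. We also do not know whether equilibria can be missing for all leaders and all penalties when the targets are bounded, or when the followers act on disjoint sets.

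\end{document}
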